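# Post-retirement investment with minimum guarantee and borrowing limit: an anomalous exponent in the law of the final annuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retiree invests in a Black–Scholes market with positive risk premium, consumes within a prescribed range, and minimizes a quadratic loss up to a fixed annuitization time. The terminal wealth must be at least $S>0$, and the fraction held in the risky asset must lie in $[0,L]$. We ask how the limit $L$ shapes the law of the final annuity just above the guarantee. For initial wealth strictly between the safety and target curves, we prove that the optimal terminal wealth has an atom at $S$ and a density asymptotic to a positive multiple of $(x-S)^\nu$ as $x\downarrow S$. Above an explicit threshold $L^*$, the exponent is zero. For $L<L^*$ it is positive, depends only on $L/L^*$, and solves an explicit equation in Hermite functions. It increases continuously from $0$ to about $0.56$ as $L$ decreases from $L^*$ to $0$. For $L<L^*$ we also find the leading-order distance from the guarantee at which the limit starts to bind near annuitization. The same results hold for portfolio insurance with power utility and no consumption, with $L^*$ equal to the Merton fraction.

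## 1. Introduction

This paper concerns the annuity that a member of a defined contribution plan buys at the end of a drawdown period, when the annuity has a guaranteed minimum and borrowing is limited. We work in the model of Dadashi [4]. The terminal wealth has a target $F$ and a safety level $S$, consumption varies in an interval, and the risky fraction is at most $L$. The dual equation in [4] is derived from the first-order condition without truncation at $L$, so it describes the regime in which the limit is slack. The histograms of the final annuity in that paper raise the question of what a binding limit does to the outcomes just above the guarantee.

Without a limit, the optimal terminal wealth is a truncated affine function of a lognormal variable. It has an atom at $S$ and a density with a positive limit at $S$. We show that a binding limit changes the order of this density. Let $\mu>r$ be the expected return and the interest rate, let $\sigma$ be the volatility, and put
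$$L^*=\frac{\mu-r}{\sigma^2}\,\frac{F-S}{S}.$$
For any initial wealth strictly between the safety and target curves, Theorem 5.4 states that the density $g$ of the optimal terminal wealth satisfies
$$g(x)\sim K_0\,(x-S)^{\nu}\quad\text{as }x\downarrow S,\qquad K_0>0 .$$
Here $\nu=0$ if $L\ge L^*$. If $L<L^*$, then $\nu\in(0,1)$ is determined by $L/L^*$ through equations (4.6) and (5.1). It does not depend on the horizon, the initial wealth, the mortality, the consumption range or the weight of the running cost. For the parameters of [4] and no borrowing, $\nu\approx0.46$.

The exponent is anomalous in the sense that scaling does not determine it. Near the guarantee and the annuitization time, the optimal strategy becomes a function of $(x-S)/\sqrt{T-t}$. The number $1+\nu$ is the principal eigenvalue of an operator built from this function.

The target-based drawdown problem goes back to Gerrard et al. [10], and Di Giacinto et al. [6] add the guarantee. El Karoui et al. [8] describe optimal guaranteed payoffs without portfolio bounds. Dong and Zheng [7] combine portfolio insurance with short-selling constraints. Grossman and Vila [11] show, for a long-horizon investor, that a leverage constraint alters the strategy even where it is slack. Dai et al. [5] study portfolio bounds under nonconcave utility. Schütte [15] truncates the optimal guaranteed strategy at full investment and simulates the resulting terminal wealth. To our knowledge, the behavior at the guarantee of the optimal law under a binding limit has not been determined before.

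Anomalous exponents are known for Barenblatt's filtration equation [12] and for other homogeneous fully nonlinear equations [1]. Armstrong and Zeitouni [2] obtain them, with two-sided bounds, for martingales that are controlled so as to hit a small ball. Our use of an eigenfunction together with a barrier is close in spirit to [1, 2]. In our problem the objective is an ordinary convex loss, and we obtain an exact equivalent for the density. The construction of the optimal strategy is preparatory. It uses classical parabolic theory and the duality of Cvitanić and Karatzas [3].

Sections 2 and 3 set out the market and the control problem. Section 4 constructs the optimal strategy and finds its self-similar limit. Section 5 determines the exponent and proves the main theorem. Section 6 gives numerical values and Section 7 concludes. The existence proof for the dual equation is in the Appendix.

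## 2. The Market Model

Let $B$ be a Brownian motion with its augmented filtration. The riskless rate is $r>0$. The risky asset is a geometric Brownian motion with volatility $\sigma>0$ and expected return $\mu=r+\sigma\beta$, where $\beta>0$. A strategy is a progressively measurable pair $(\pi,c)$, with risky fraction $\pi_t\in[0,L]$ and consumption rate $c_t\in[C_2,C_1]$. Here $L>0$ and $0\le C_2\le C_1$. The wealth satisfies
$$dX_t=\big[(r+\sigma\beta\pi_t)X_t-c_t\big]dt+\sigma\pi_tX_t\,dB_t,\qquad X_0=x_0. \tag{2.1}$$

## 3. Optimal Control Problem

Fix $T>0$ and $0<S<F$. A strategy is *admissible* if $X_T\ge S$ almost surely. Since $c\ge0$, a wealth process that becomes nonpositive stays nonpositive. Admissible wealth processes are therefore positive.

Let $\mathfrak a>0$ be the price of a unit annuity at time $T$, so that the final annuity is $X_T/\mathfrak a$. Let $\eta\in C^1([0,T])$ be a positive discount factor, which includes survival, and let $\kappa>0$. The retiree minimizes
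$$J(\pi,c)=\mathbb E\Big[\kappa\int_0^T\eta_t(C_1-c_t)^2dt+\eta_T\Big(\frac{F-X_T}{\mathfrak a}\Big)^2\Big]$$
over admissible strategies. The safety and target curves are
$$S(t)=\frac{C_2}r+\Big(S-\frac{C_2}r\Big)e^{-r(T-t)},\qquad F(t)=\frac{C_1}r+\Big(F-\frac{C_1}r\Big)e^{-r(T-t)}.$$
We assume throughout that $S(0)<x_0<F(0)$, and we put
$$p_0=\frac{F-S}S,\qquad L^*=\frac{\beta p_0}{\sigma},\qquad k=\frac L{L^*}.$$

The change of time $t\mapsto\beta^2t$ gives a problem of the same form with Sharpe ratio one. It preserves $X_T$, $L$, $L^*$ and $\sigma\sqrt{T-t}$. **We therefore take $\beta=1$ in Sections 4, 5 and 8.** We write $\tau=T-t$ and $\ell=\sigma L=kp_0$. The letter $K$ denotes a positive constant that may change from line to line. Hölder norms in $(\tau,q)$ are parabolic.

## 4. The HJB Equation

### 4.1 The dual equation

We use the HJB equation in dual form. The marginal value of wealth is written as $y_0e^{-q}$, where $y_0=2\eta_T(F-S)/\mathfrak a^2$. The unknown $w(\tau,q)$ is the logarithm of the corresponding wealth. Define
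$$m(p)=\frac{\ell}{\max(\ell,p)},\qquad b(p)=r+\ell(1-m)+\tfrac12m^2,\qquad G(p)=\tfrac12m^2p^2+(b-m)p-r,$$
where $m=m(p)$ and $b=b(p)$. The equation is
$$w_\tau=\tfrac12m(w_q)^2w_{qq}+G(w_q)+\gamma(\tau,q)e^{-w},\qquad w(0,\cdot)=w_0, \tag{4.1}$$
with
$$\gamma(\tau,q)=\max\Big\{C_2,\;C_1-\frac{y_0e^{-q}}{2\kappa\eta_{T-\tau}}\Big\},\qquad e^{w_0(q)}=\max\{S,\;F-(F-S)e^{-q}\}.$$
Theorem 4.2 will justify this equation directly. The data have the following properties.

**(D)** The function $\gamma$ is nonnegative, bounded, Lipschitz and nondecreasing in $q$. The function $w_0$ is nondecreasing, Lipschitz, and equal to $\log S$ on $(-\infty,0]$. Its derivative is Lipschitz on $(0,\infty)$, and $w_0'(0+)=p_0$.

**Proposition 4.1.** *Equation (4.1) has a solution $w\in C([0,T]\times\mathbb R)\cap C^{1,2}((0,T]\times\mathbb R)$ with the following properties, where $p=w_q$.*

1. *$w\ge\log S-r\tau$, $|w-w_0|\le K$, and $0\le p\le P$ for a constant $P\ge p_0$.*
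2. *For some $\theta\in(0,1)$, the functions $p(\lambda^2\tau,\lambda q)$, $0<\lambda\le\sqrt T/2$, are bounded in the $\theta$-Hölder norm on $\{0\le\tau\le4:\ \tau\ge\frac14\text{ or }|q|\ge\frac14\}$.*
3. *$e^{w(T-t,q)}$ tends to $S(t)$ as $q\to-\infty$ and to $F(t)$ as $q\to+\infty$.*

The proof is in the Appendix.

### 4.2 Verification theorem

By property 3 there is $q_0$ with $e^{w(T,q_0)}=x_0$. Let
$$dQ_t=b(p_t)\,dt+m(p_t)\,dB_t,\qquad p_t=p(T-t,Q_t),\qquad Q_0=q_0. \tag{4.2}$$
The coefficients are bounded, and they are locally Lipschitz in $q$ for $t<T$. Hence (4.2) has a unique strong solution, which extends continuously to $t=T$. Its volatility lies in $[m(P),1]$.

**Theorem 4.2.** *The unique optimal strategy and its wealth are*
$$\pi_t^*=\min\{L,\,p_t/\sigma\},\qquad c_t^*=\gamma(T-t,Q_t),\qquad X_t^*=e^{w(T-t,Q_t)}.$$
*In particular,*
$$X_T^*=S+(F-S)(1-e^{-Q_T})^+. \tag{4.3}$$

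*Proof.* Write $m_t=m(p_t)$, so that $m_tp_t=\sigma\pi_t^*$. Itô's formula and (4.1) give
$$dX^*_t=[(r+m_tp_t)X_t^*-c_t^*]\,dt+m_tp_tX_t^*\,dB_t .$$
Thus $X^*$ is the wealth of $(\pi^*,c^*)$, and this strategy is admissible.

Let $Y=y_0e^{-Q}$. Then $dY_t=-Y_t[(r+\ell(1-m_t))dt+m_t\,dB_t]$. For any admissible strategy, the drift of $Y_tX_t$ is
$$-Y_t\big[c_t+(1-m_t)(\ell-\sigma\pi_t)X_t\big].$$
The stochastic integral is a martingale, since $X$ and $Y$ have moments of all orders. Therefore
$$\mathbb E\Big[Y_TX_T+\int_0^TY_tc_t\,dt\Big]\le Y_0x_0. \tag{4.4}$$
Equality holds for $(\pi^*,c^*)$, because $m_t<1$ implies $\sigma\pi_t^*=\ell$.

Now $c_t^*$ is the unique minimizer of $\kappa\eta_t(C_1-c)^2+Y_tc$ on $[C_2,C_1]$. Likewise, $X_T^*$ is the unique minimizer of $\eta_T(F-x)^2/\mathfrak a^2+Y_Tx$ on $[S,\infty)$. Together with (4.4), this gives $J(\pi,c)\ge J(\pi^*,c^*)$. Equality forces $c=c^*$ and $X_T=X_T^*$. In that case $e^{-rt}(X_t-X_t^*)$ is a risk-neutral martingale with terminal value zero, so $X=X^*$ and $\pi=\pi^*$. ∎

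The investment rule has the feedback form $\Pi(t,x)=\min\{L,p(T-t,q)/\sigma\}$, where $q$ solves $e^{w(T-t,q)}=x$. If there are several such $q$, then $p$ vanishes at all of them, so $\Pi$ is well defined.

### 4.3 The self-similar solution

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $h(z)=\phi(z)/\Phi(-z)$ and $\Psi(z)=z\Phi(z)+\phi(z)$. For $\nu<1$ and $z\in\mathbb R$, define
$$I_\nu(z)=\int_0^\infty y^{-\nu}e^{-y^2/2-zy}\,dy,\qquad M_\nu(z)=\frac{I_{\nu-1}(z)}{I_\nu(z)}.$$
Thus $M_\nu(z)$ is the mean of the probability density proportional to the integrand of $I_\nu(z)$. Integration by parts gives
$$(1-\nu)I_\nu=I_{\nu-2}+zI_{\nu-1}. \tag{4.5}$$

We have $M_0(z)=h(z)-z$ and $h'=hM_0>0$. Since $-M_0'$ is a variance, it follows that $-1<M_0'<0$. Also, (4.5) gives $zM_0(z)<1$. Let $u_*>0$ be the unique solution of $u=M_0(u)$.

**Lemma 4.3.** *For $0\le k<1$ the system*
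$$u+v=h(u)=(1-k)\,h(v) \tag{4.6}$$
*has a unique solution. It satisfies $v>0$ and $u\le v$. As $k$ increases from $0$ to $1$, $u$ decreases continuously and strictly from $u_*$ to $-\infty$.*

*Proof.* The first equation says that $v=M_0(u)$. The ratio $h(u)/h(M_0(u))$ is continuous and strictly increasing in $u$. It tends to $0$ at $-\infty$ and equals $1$ at $u_*$. Finally, $u\le u_*$ implies $u\le M_0(u)$. ∎

For $k\ge1$ put $f=\Psi/k$. For $0<k<1$ put
$$f(\xi)=\begin{cases}\Psi(\xi)/\Phi(-u),&\xi\le-u,\\ j^{-1}(\xi),&\xi\ge-u,\end{cases}\qquad j(z)=kz-(1-k)\frac{\Psi(-z)}{\Phi(-v)}\quad(z\ge v).$$
In both cases let $a(\xi)=m(\ell f'(\xi))^2=\max\{1,f'(\xi)\}^{-2}$.

**Proposition 4.4.** *The function $f$ is an increasing $C^2$ bijection from $\mathbb R$ onto $(0,\infty)$. The function $W(\tau,q)=\ell\sqrt\tau f(q/\sqrt\tau)$ solves*
$$W_\tau=\tfrac12m(W_q)^2W_{qq},\qquad W(0+,q)=p_0q^+ .$$
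*If $k<1$, then $f(-u)=v$, and $f'(\xi)>1$ exactly when $\xi>-u$.*

*Proof.* The equation for $W$ is $af''=f-\xi f'$. Where $f'\le1$, it is satisfied by multiples of $\Psi$. This settles the case $k\ge1$ and the left branch for $k<1$. On that branch, $f'(-u)=1$ and $f(-u)=h(u)-u=v$.

On the right branch,
$$j'(z)=k+(1-k)\frac{\Phi(-z)}{\Phi(-v)}\in(k,1],\qquad j'(v)=1,\qquad j(v)=v-(1-k)h(v)=-u .$$
So the branches join in $C^1$. Here $a=(j')^2$, and the equation for $f$ becomes
$$j''+zj'=j, \tag{4.7}$$
which holds for both $z$ and $\Psi(-z)$. The equation then shows that $f''$ is continuous at $-u$. Finally, $f(\xi)-\xi^+/k\to0$ as $|\xi|\to\infty$, which gives the initial value. ∎

The formulas also show that $0<f'<1/k$ and that $f''$ has Gaussian decay. In particular, $a$ is Lipschitz and $\min(1,k^2)\le a\le1$.

### 4.4 The strategy near the annuitization time

**Proposition 4.5.** *There is $\delta\in(0,\frac12)$ such that*
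$$|p(\tau,\sqrt\tau\,\xi)-\ell f'(\xi)|\le K\big(\tau e^{|\xi|}\big)^\delta,\qquad 0<\tau\le T/4,\quad\xi\in\mathbb R. \tag{4.8}$$
*Moreover, $\tau^{-1/2}[w(\tau,\sqrt\tau\,\xi)-\log S]\to\ell f(\xi)$ locally uniformly as $\tau\downarrow0$.*

*Proof.* For $0<\lambda\le\sqrt T/2$ let
$$\Delta(\tau,q)=\lambda^{-1}[w(\lambda^2\tau,\lambda q)-\log S]-W(\tau,q).$$
By (D), $|\Delta(0,q)|\le K\lambda q^2$. With $A(p)=\frac12\int_0^pm^2$, the principal part of (4.1) is $(A(w_q))_q$, and the other terms are bounded. Hence
$$\Delta_\tau=(\tilde a\,\Delta_q)_q+O(\lambda),\qquad \tfrac12m(P)^2\le\tilde a\le\tfrac12,$$
where $\tilde a$ is a difference quotient of $A$.

Multiply by $\Delta e^{-|q|}$ and integrate by parts, which is allowed because $\Delta_q$ is bounded. Young's inequality and Gronwall's lemma give
$$\sup_{\tau\le2}\int\Delta^2e^{-|q|}dq+\int_0^2\!\!\int\Delta_q^2e^{-|q|}dq\,d\tau\le K\lambda^2. \tag{4.9}$$

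By Proposition 4.1, $\Delta_q$ is bounded and $\theta$-Hölder on $[1,2]\times\mathbb R$, uniformly in $\lambda$. If $|\Delta_q(1,\xi)|=\varepsilon$, then $|\Delta_q|\ge\varepsilon/2$ on a parabolic cylinder of radius $\varepsilon^{1/\theta}/K\le1$ based at $(1,\xi)$. So (4.9) yields $\varepsilon^{2+3/\theta}\le K\lambda^2e^{|\xi|}$. This is (4.8) with $\tau=\lambda^2$ and $\delta=\theta/(2\theta+3)$. The last assertion follows from the first term of (4.9) and the bound on $\Delta_q$. ∎

**Theorem 4.6.** *Let $L<L^*$ and $z>0$, and put $x_t=S(t)+z\,\sigma LS\sqrt{T-t}$.*

1. *If $z>v$, then $\Pi(t,x_t)=L$ for all $t<T$ sufficiently close to $T$.*
2. *If $z<v$, then $\Pi(t,x_t)\to L\,\Phi(\xi)/\Phi(-u)<L$ as $t\uparrow T$, where $\Psi(\xi)=z\,\Phi(-u)$.*

*Proof.* We have $\log(x_t/S)=\ell z\sqrt\tau+O(\tau)$. Let $q_t$ solve $e^{w(\tau,q_t)}=x_t$. Proposition 4.5 and the monotonicity of $w$ give $q_t/\sqrt\tau\to\xi:=f^{-1}(z)$. Then $p(\tau,q_t)/\sigma\to Lf'(\xi)$ by (4.8). Both claims now follow from Proposition 4.4. ∎

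## 5. The Law of the Final Annuity

### 5.1 The exponent

For $0\le k<1$, with $(u,v)$ given by (4.6), consider the equation
$$\boxed{\;\frac{\nu}{u+M_\nu(u)}+\frac{\nu}{v+M_\nu(v)}=u+v,\qquad u+M_\nu(u)>0.\;} \tag{5.1}$$

Let $H_\nu=zI_\nu+I_{\nu-1}$. From (4.5) and $I_\nu'=-I_{\nu-1}$ we get
$$H_\nu'=\nu I_\nu,\qquad H_\nu''=-\nu I_{\nu-1},\qquad H_\nu''-zH_\nu'+\nu H_\nu=0. \tag{5.2}$$
Also, $H_\nu(z)\sim\Gamma(1-\nu)z^\nu$ as $z\to\infty$. Thus $H_\nu$ is a multiple of the Hermite function of degree $\nu$. For $0<\nu<1$ it is increasing and concave. With $R=z-H_\nu'/H_\nu$, equation (5.1) reads
$$R(u)+R(v)=0,\qquad H_\nu(u)>0. \tag{5.3}$$

**Proposition 5.1.** *For $0\le k<1$, equation (5.1) has exactly one root $\nu(k)$ in $(0,1)$. The function $\nu(k)$ is continuous and strictly decreasing, and it tends to $0$ as $k\uparrow1$.*

*Proof.* The derivative $\partial_\nu M_\nu$ is minus the covariance of $y$ and $\log y$, so it is negative. Moreover, $M_\nu\to0$ as $\nu\uparrow1$, because $I_\nu\to\infty$ while $I_{\nu-1}$ stays bounded.

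Consider the interval of $\nu\in[0,1)$ on which $u+M_\nu(u)>0$. It contains $0$, since $u+M_0(u)=h(u)$. On this interval, the left side of (5.1) starts from $0$ and has a positive derivative. At the right endpoint it tends to $+\infty$ if $u\le0$. If $u>0$, it tends to $1/u+1/v$, which exceeds $u+v$ because $uv=uM_0(u)<1$. This proves existence and uniqueness. By the implicit function theorem, $\nu$ is a smooth function of $u$.

On $[u,\infty)$ the function $H_\nu$ is positive and concave, so $R'\ge1$. By (5.2),
$$R'=1+\nu-zR+R^2 .$$
At the root we have $R(v)=-R(u)\ge0$, because $u\le v$. Hence $R'(u)-R'(v)=(u+v)R(v)\ge0$. With $\nu$ held fixed, and since $M_0'>-1$,
$$\frac{d}{du}\big[R(u)+R(M_0(u))\big]=R'(u)+M_0'(u)R'(v)>0 .$$
The derivative of the same expression in $\nu$ is negative. So $\nu$ increases strictly with $u$, and Lemma 4.3 gives the monotonicity in $k$.

Finally, $0<u+M_\nu(u)\le h(u)$ and (5.1) imply $\nu\le h(u)^2$. This tends to zero as $u\to-\infty$. ∎

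We put $\nu(k)=0$ for $k\ge1$. From now on, $\nu=\nu(L/L^*)$ and $\alpha=1+\nu<2$.

### 5.2 An eigenvalue problem

Let
$$\mathcal L=\tfrac12\big(a(\xi)\partial_\xi^2+\xi\,\partial_\xi\big),\qquad\omega(\xi)=\exp\int_0^\xi\frac{y}{a(y)}\,dy\ \ge\ e^{\xi^2/2}.$$
Then $\mathcal L\varphi=\frac a{2\omega}(\omega\varphi')'$. We realize $\mathcal L$ as a self-adjoint operator on $\mathcal H=L^2(\omega a^{-1}d\xi)$. Its form domain $\mathcal V$ has the norm $\|\varphi\|_{\mathcal V}^2=\int(\varphi^2+\varphi'^2)\,\omega$, and $C_c^\infty(\mathbb R)$ is dense in $\mathcal V$. For $a\equiv1$, this space and inequality (5.6) below are those of Escobedo and Kavian [9].

**Proposition 5.2.** *There is an orthonormal basis $(\psi_n)_{n\ge0}$ of $\mathcal H$ with $\mathcal L\psi_n=-\frac12\alpha_n\psi_n$, where $\psi_0>0$, $\alpha_0=\alpha$, and $\alpha_n>\alpha$ for $n\ge1$. Moreover,*
$$|\varphi(\xi)|\le\|\varphi\|_{\mathcal V}\,e^{-\xi^2/4}\quad(\varphi\in\mathcal V),\qquad|\psi_n|+|\psi_n'|+|\psi_n''|\le K_ne^{-\xi^2/5}, \tag{5.4}$$
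*and there are constants $K_\pm>0$ such that*
$$\bar\rho(\xi):=\frac{\psi_0(\xi)\,\omega(\xi)}{a(\xi)}\sim K_\pm|\xi|^\nu\qquad\text{as }\xi\to\pm\infty. \tag{5.5}$$

*Proof.* For $\varphi\in C_c^\infty$ we have $\int\varphi^2(\xi\omega)'=-2\int\xi\varphi\varphi'\omega$. Since $(\xi\omega)'\ge(1+\xi^2)\omega$, the Cauchy–Schwarz inequality gives
$$\int(1+\xi^2)\varphi^2\omega\le4\int\varphi'^2\omega. \tag{5.6}$$
Hence $\mathcal V$ embeds compactly in $\mathcal H$, and the spectrum is discrete. As for any such Sturm–Liouville operator, the lowest eigenvalue of $-\mathcal L$ is simple. It is the only eigenvalue with a positive eigenfunction.

The weight $\omega$ increases away from the origin on each half-line. Integrating $(\varphi^2)'$ from $\xi$ outwards therefore gives $\varphi(\xi)^2\omega(\xi)\le\|\varphi\|_{\mathcal V}^2$. This is the first bound in (5.4). The eigenfunctions are $C^2$, and their equation gives $|\psi_n''|\le K_n((1+|\xi|)|\psi_n'|+|\psi_n|)$. Interpolation on intervals of length comparable to $(1+|\xi|)^{-1}$ yields the second bound.

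It remains to exhibit a positive eigenfunction with eigenvalue $-\alpha/2$. For $k\ge1$ we have $a\equiv1$, and $e^{-\xi^2/2}$ is such a function, with $\bar\rho$ constant. For $k<1$, let $\Theta(z)=e^{-z^2/2}H_\nu(z)$. By (5.2), $\Theta''+z\Theta'+\alpha\Theta=0$. Define
$$\psi(\xi)=\begin{cases}\Theta(-\xi)/\Theta(u),&\xi\le-u,\\ \Theta(f(\xi))/\Theta(v),&\xi\ge-u.\end{cases}$$
This function is positive, since $H_\nu>0$ on $[u,\infty)$.

On the left branch $a=1$, so $\mathcal L\psi=-\frac\alpha2\psi$. On the right branch put $\xi=j(z)$. By (4.7),
$$a\,\partial_\xi^2+\xi\,\partial_\xi=\partial_z^2+\frac{j-j''}{j'}\,\partial_z=\partial_z^2+z\,\partial_z ,$$
so the same equation holds there. The one-sided derivatives of $\psi$ at $-u$ are $R(u)$ and $-R(v)$. They agree by (5.3).

On the left branch, $\omega$ is a multiple of $e^{\xi^2/2}$. On the right branch,
$$\frac d{dz}\log\omega(j(z))=\frac j{j'}=z+\frac{j''}{j'},$$
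so $\omega$ is a multiple of $j'(z)e^{z^2/2}$. Consequently $\psi\in\mathcal V$, and $\psi$ is a multiple of $\psi_0$. On the two branches, $\bar\rho$ is a positive multiple of $H_\nu(-\xi)$ and of $H_\nu(z)/j'(z)$, respectively. Since $j'(z)\to k$ as $z\to\infty$, (5.5) follows. ∎

### 5.3 The dual process in self-similar variables

Put $s=-\log(T-t)$ and $\xi_s=Q_t/\sqrt{T-t}$, and let $\chi(\xi)=(1+\xi^2)^{-3/2}$.

**Proposition 5.3.** *The quantity $e^{\alpha s/2}\,\mathbb E\chi(\xi_s)$ is bounded as $s\to\infty$. There is $U\in(0,\infty)$ such that*
$$e^{\alpha s/2}\,\mathbb E\varphi(\xi_s)\longrightarrow U\int\varphi\,\bar\rho\,d\xi\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R). \tag{5.7}$$

*Proof.* By (4.2), the generator of $\xi_s$ is
$$\mathcal L_s=\tfrac12a_s(\xi)\,\partial_\xi^2+\big(\tfrac12\xi+e^{-s/2}b_s(\xi)\big)\partial_\xi ,$$
where $a_s$ and $b_s$ are uniformly bounded. Fix $s_0\ge0$ with $e^{-s_0}\le T/4$. For $s\ge s_0$, (4.8) gives $|a_s-a|\le Ke^{\delta(|\xi|-s)}$. Hence, by (5.4),
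$$|(\mathcal L_s-\mathcal L)\psi_n|\le K_ne^{-\delta s}\chi .$$
Also, $\mathcal L_s\chi/\chi\to-\frac32$ as $|\xi|\to\infty$, uniformly in $s\ge s_0$. Since $\psi_0$ is positive and continuous,
$$\mathcal L_s\chi\le-\chi+K\psi_0 .$$

Let $U_n(s)=e^{\alpha s/2}\mathbb E\psi_n(\xi_s)$ and $Z(s)=e^{\alpha s/2}\mathbb E\chi(\xi_s)$. Itô's formula yields
$$\big|U_n'+\tfrac12(\alpha_n-\alpha)U_n\big|\le K_ne^{-\delta s}Z,\qquad Z'\le-\big(1-\tfrac\alpha2\big)Z+KU_0. \tag{5.8}$$
These inequalities hold with the same constants if the process is started from any law at any time $s_1\ge s_0$.

*Boundedness.* Since $\alpha<2$, the second inequality gives $Z(s)\le Z(s_1)+K\sup_{[s_1,s]}U_0$. Using the first with $n=0$, and $U_0\le KZ$, we obtain
$$Z(s)\le KZ(s_1)+K\int_{s_1}^se^{-\delta s'}Z(s')\,ds'.$$
By Gronwall's lemma, for all $s\ge s_1$,
$$Z(s)\le KZ(s_1),\qquad|U_0(s)-U_0(s_1)|\le Ke^{-\delta s_1}Z(s_1), \tag{5.9}$$
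with $K$ independent of $s_1$. So $Z$ is bounded and $U_0$ has a finite limit $U$. By (5.8), $U_n\to0$ for $n\ge1$.

*Positivity.* Start the process at time $s_1$ from a point of $[-1,1]$. Then $Z(s_1)\le KU_0(s_1)$. If $s_1$ is large enough, (5.9) gives $U_0(s)\ge\frac12U_0(s_1)$ for all $s\ge s_1$, uniformly in the starting point. For the original process, $\mathbb P(|\xi_{s_1}|\le1)>0$. Indeed, a diffusion with bounded, uniformly elliptic coefficients visits every open interval with positive probability at each positive time [16]. The Markov property now gives $U>0$.

*Convergence.* The eigenfunction expansion of $\varphi\in C_c^\infty$ converges in $\mathcal V$. By (5.4), it also converges in the norm $\sup|\cdot|/\chi$. Since $Z$ is bounded, we may pass to the limit term by term. The limit is $U\langle\varphi,\psi_0\rangle_{\mathcal H}$, which is (5.7). ∎

### 5.4 The density at the guarantee

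**Theorem 5.4.** *Let $\mu>r>0$, $0<S<F$, $L>0$ and $S(0)<x_0<F(0)$. The optimal terminal wealth takes values in $[S,F)$ and has an atom at $S$. On $(S,F)$ it has a continuous density $g$, and*
$$\lim_{x\downarrow S}\frac{g(x)}{(x-S)^{\nu}}\in(0,\infty).$$
*Here $\nu=0$ if $L\ge L^*$. If $L<L^*$, then $\nu=\nu(L/L^*)\in(0,1)$ is given by (4.6) and (5.1).*

*Proof.* We use the interior gradient estimate for equations in divergence form [14, Chapter IV]. It concerns solutions of $D_t=\frac12(\hat aD_q)_q-\hat bD_q$ in a cylinder, where $\hat a$ and $\hat b$ are $\theta$-Hölder and $\hat a$ is bounded away from zero. In a smaller cylinder with the same top, the $\theta$-Hölder norm of $D_q$ is at most a constant times the oscillation of $D$. The constant depends only on the cylinders and the bounds on the coefficients.

*Step 1: existence of a density.* Let $D(\tau,q)=\mathbb P(Q_{T-\tau}\le q)$. Mollify the coefficients of (4.2). The resulting diffusions converge in law to $Q$, by tightness and uniqueness for (4.2). Their distribution functions solve the equation above, with mollified versions of $\hat a=m(p)^2$ and $\hat b=b(p)$.

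By Proposition 4.1, these coefficients are locally Hölder for small $\tau\ge0$, away from $(\tau,q)=(0,0)$. Note that $\tau=0$ is the top of the cylinders in the forward time $t$. Passing to the limit, we find that $\rho=D_q$ exists and is locally Hölder in this region, and that $D$ is a weak solution there.

*Step 2: a bound on the mass.* We have $|\chi'|+|\chi''|\le K\chi$. For small $\lambda$ and $0\le\tau\le\lambda^2$, Itô's formula, Gronwall's lemma and Proposition 5.3 give
$$\mathbb P(|Q_{T-\tau}|\le2\lambda)\le K\,\mathbb E\chi(Q_{T-\tau}/\lambda)\le K\,\mathbb E\chi(Q_{T-\lambda^2}/\lambda)\le K\lambda^\alpha. \tag{5.10}$$

*Step 3: compactness.* Consider $D^\lambda(\tau,q)=\lambda^{-\alpha}D(\lambda^2\tau,\lambda q)$ on $[0,1]\times[\frac12,\frac32]$. It solves an equation of the same form. By Proposition 4.1, the coefficient bounds are uniform in $\lambda$.

By (5.10), the oscillation of $D^\lambda$ in $q$ is bounded. Take $\zeta\in C_c^\infty(\frac12,\frac32)$ with $\int\zeta=1$. Since $D_q^\lambda\ge0$, the equation gives
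$$\Big|\frac d{d\tau}\int D^\lambda\zeta\,dq\Big|\le K\int_{1/2}^{3/2}D_q^\lambda\,dq\le K .$$
So the oscillation of $D^\lambda$ on the whole cylinder is bounded. By the gradient estimate, the functions
$$\rho^\lambda(\tau,q)=D^\lambda_q(\tau,q)=\lambda^{-\nu}\rho(\lambda^2\tau,\lambda q)$$
are bounded and equicontinuous on $[0,\frac12]\times[\frac34,\frac54]$.

*Step 4: the limit.* Fix $\tau>0$ and $\varphi\in C_c^\infty$, and put $e^{-s}=\lambda^2\tau$. By (5.7), as $\lambda\downarrow0$,
$$\int\varphi\,\rho^\lambda(\tau,\cdot)\,dq=\tau^{\alpha/2}e^{\alpha s/2}\,\mathbb E\varphi(\sqrt\tau\,\xi_s)\longrightarrow U\int\varphi(q)\,\tau^{\nu/2}\bar\rho(q/\sqrt\tau)\,dq .$$
Every uniform limit point of $\rho^\lambda$ therefore equals $U\tau^{\nu/2}\bar\rho(q/\sqrt\tau)$ for $\tau>0$. By continuity and (5.5), its value at $(0,1)$ is $UK_+$. Hence $\lambda^{-\nu}\rho(0,\lambda)\to UK_+$. The same argument on the negative side gives $\lambda^{-\nu}\rho(0,-\lambda)\to UK_-$.

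The second limit shows that $\mathbb P(X_T^*=S)=\mathbb P(Q_T\le0)>0$. For $S<x<F$, (4.3) gives
$$g(x)=\frac1{F-x}\,\rho\Big(0,\log\frac{F-S}{F-x}\Big)\sim\frac{UK_+}{(F-S)^{1+\nu}}\,(x-S)^\nu\qquad(x\downarrow S).\qquad∎$$

The argument also applies to classical portfolio insurance.

**Corollary 5.5.** *In the market of Section 2, let $c\equiv0$ and $x_0>Se^{-rT}$. Consider an investor with constant relative risk aversion $\varrho>0$ who maximizes the expected utility of $X_T$, subject to $X_T\ge S$ and $\pi\in[0,L]$. Then Theorems 4.6 and 5.4 hold with $S(t)=Se^{-r(T-t)}$, with $F$ replaced by $\infty$, and with $L^*=(\mu-r)/(\varrho\sigma^2)$.*

*Proof.* Take $y_0=S^{-\varrho}$, $\gamma=0$ and $w_0(q)=\log S+q^+/\varrho$. These data satisfy (D) with $p_0=1/\varrho$. Properties 1 and 2 of Proposition 4.1 are proved from (D) alone. In property 3 the lower limit is unchanged, and the upper limit is $+\infty$ because $|w-w_0|\le K$.

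The value $Se^{Q_T^+/\varrho}$ is the unique maximizer over $x\ge S$ of the utility of $x$ minus $Y_Tx$. The proof of Theorem 4.2 therefore applies, with $X_T^*=Se^{Q_T^+/\varrho}$. The remaining arguments use only (D) and Proposition 4.1. In the last step of Theorem 5.4, the change of variable is $q=\varrho\log(x/S)$. ∎

## 6. Numerical Values

The parameters of [4] are $r=0.03$, $\mu=0.08$, $\sigma=0.15$ and $F/S=3.5$. They give $L^*=50/9\approx5.56$. The table lists rounded solutions of (4.6) and (5.1). These values are not used in the proofs.

| $L$ | $k$ | $u$ | $v$ | $\nu$ |
|---|---|---|---|---|
| $\downarrow0$ | 0 | 0.61 | 0.61 | 0.56 |
| 1 | 0.18 | 0.37 | 0.68 | 0.46 |
| 2 | 0.36 | 0.09 | 0.77 | 0.36 |
| 3 | 0.54 | −0.23 | 0.89 | 0.24 |
| $\ge50/9$ | $\ge1$ | – | – | 0 |

Consider a retiree who may not borrow, so that $L=1$. Shortly before annuitization, the fund becomes fully invested in the risky asset once it exceeds the safety curve by about $0.10\,S\sqrt{T-t}$, with time in years. The probability that the final annuity exceeds the guarantee by a positive amount of at most $\varepsilon$ is of order $\varepsilon^{1+\nu}\approx\varepsilon^{1.46}$. Without the limit it is of order $\varepsilon$. The exponent is the same for all four consumption ranges compared in [4].

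## 7. Conclusions

A borrowing limit below $L^*$ keeps the atom of the final annuity at the guarantee, but makes the density just above it vanish. The order of vanishing is an explicit, strictly decreasing function of $L/L^*$. The same function governs quadratic drawdown and power-utility portfolio insurance.

The mass of the atom and the constant in front of the power depend on the whole solution of (4.1), and we have not computed them. Theorem 4.6 is local to the guarantee and the annuitization time. It does not describe the entire region where the limit binds.

## 8. Appendix

**Proof of Proposition 4.1.** Steps 1–3 use only (D).

*Step 1: approximation.* Write the principal part as $(A(w_q))_q$, with $A'=\frac12m^2$. Let $E$ be a smooth, positive, bounded, nonincreasing function that equals $e^{-w}$ for $w\ge\log S-rT$. Put
$$P=\|w_0'\|_\infty+T\|\gamma_q\|_\infty\|E\|_\infty .$$
Choose smooth $A_n$ and $G_n$ such that $A_n'\to A'$ and $G_n\to G$ uniformly on $[0,P]$. We require that $G_n(0)=-r$, that $A_n'$ lie between two positive constants, and that $A_n''$, $G_n$ and $G_n'$ be bounded, all uniformly in $n$. Mollify $\gamma$ and $w_0$. If $w_0$ is unbounded, first cut its derivative off smoothly beyond $q=n$.

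The problem
$$w_\tau=(A_n(w_q))_q+G_n(w_q)+\gamma_nE(w),\qquad w(0,\cdot)=w_{0,n},$$
is uniformly parabolic, with smooth bounded data. It has a smooth solution with $w$, $w_q$ and $w_{qq}$ bounded [13, Theorem V.8.1].

*Step 2: uniform bounds.* The maximum principle gives $w\ge\log S-r\tau$, so that $E(w)=e^{-w}$. The derivative $p=w_q$ satisfies
$$p_\tau=(A_n'(p)p_q)_q+G_n'(p)p_q-\gamma_ne^{-w}p+(\gamma_n)_qe^{-w}. \tag{8.1}$$
Since $\gamma_n\ge0$ and $(\gamma_n)_q\ge0$, the maximum principle gives $0\le p\le P$. Integrate the equation for $w$ over a space interval of length $|\tau-\tau'|^{1/2}$ and use this bound. The result is
$$|w(\tau,q)-w(\tau',q)|\le K|\tau-\tau'|^{1/2}. \tag{8.2}$$

*Step 3: regularity.* We use the De Giorgi–Nash estimate [13, Theorem III.10.1]. It states that a bounded solution of a uniformly parabolic equation in divergence form, with bounded coefficients and source, is locally Hölder. The exponent and the norm depend only on these bounds. The estimate holds up to the initial time wherever the initial values are Lipschitz, and then also depends on their Lipschitz constant.

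Under $(\tau,q)\mapsto(\lambda^2\tau,\lambda q)$, the ellipticity of (8.1) is unchanged, and the lower-order terms are multiplied by $\lambda$ or $\lambda^2$. By (D), the rescaled initial values are uniformly Lipschitz on $q\ge\frac18$ and on $q\le-\frac18$, once $n$ is large. This gives the estimate in property 2, as well as interior Hölder bounds for $p$ on $\tau>0$.

The equation for $w$ now has Hölder coefficients and source. The interior Schauder estimate [13, Theorem IV.10.1] bounds the local Hölder norms of $w_\tau$ and $w_{qq}$ for $\tau>0$. A subsequence therefore converges to a solution of (4.1) with properties 1 and 2, and this solution satisfies (8.2).

*Step 4: the limits.* By property 1 and monotonicity in $q$, the limits $w_\pm(\tau)=\lim_{q\to\pm\infty}w(\tau,q)$ exist and are finite. The interior estimates are uniform in $q$, so we may pass to the limit in the translates of (4.1). This gives
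$$w_-'=-r+C_2e^{-w_-},\qquad w_+'=-r+C_1e^{-w_+}.$$
By (8.2), the initial values are $\log S$ and $\log F$. Hence $e^{w_-(\tau)}=S(T-\tau)$ and $e^{w_+(\tau)}=F(T-\tau)$. ∎
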